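# Lexicographic Products and the Uncomputability of the Linear Index Coding Capacity in Characteristic Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear broadcast rate of an index coding problem is the infimum, over vector linear codes of all block lengths, of the number of transmissions per message symbol. It is shown that over any field of characteristic zero, no algorithm approximates this rate within a constant factor, or within any computable factor $n^{o(1)}$ for $n$ messages, whatever its running time. The proof constructs side information graphs whose rate either equals 3 or exceeds 3 by a computable amount, while it is undecidable which case holds. Lexicographic powers then enlarge the gap. In the converse, a code of nearly optimal rate is turned into an approximate unitary representation of one fixed group, from which an exact action on a finite set is extracted. The result does not cover codes over finite alphabets.

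## I. Introduction

In an index coding problem [1], a server holds messages $x_1,\ldots,x_n$ and makes one transmission that is heard by $n$ receivers. Receiver $i$ wants $x_i$ and already has the messages indexed by $A_i\subseteq[n]\setminus\{i\}$. The problem is described by its side information graph $G$, which has an edge $j\to i$ when $j\in A_i$. The broadcast rate is the number of transmitted symbols needed per message symbol when messages may be arbitrarily long. Its reciprocal is the capacity.

Arbabjolfaei and Kim [2] regard a computable characterization of the capacity region as the central goal of the subject. They show that the region decomposes along generalized lexicographic products, and in particular that the broadcast rate is multiplicative. This has a consequence for their goal: by passing to powers, any algorithm that approximates the rate within a constant factor can be made arbitrarily accurate.

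This paper shows that no such algorithm exists for vector linear codes over fields of characteristic zero. These are the index codes used in wireless networks, where the linear rate over $\mathbb C$ determines the linear degrees of freedom of topological interference management [3].

The earlier negative results are of two kinds. Hardness results such as [4], [5] concern efficient algorithms for finding codes of a prescribed block length. Undecidability results concern exact thresholds. They include multilinear and almost multilinear representability of matroids [6], solvability of network coding [7], membership in the almost entropic cone [8], and validity of information and rank inequalities [9], [10]. The closest is [9, Th. 9], which shows that it is undecidable whether the broadcast rate over finite alphabets is smaller than a given integer. Such results are compatible with the rate being computable to every accuracy, since equality of computable numbers is already undecidable. To exclude approximation one needs a gap that can be computed in advance. A recent result on the uncomputability of Gaussian network capacity [11] concerns a different model, which has channel gains and noise.

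Our main result, Theorem 1, provides such a gap. We start from Slobodskoi's theorem that it is undecidable whether a word survives in some finite quotient of a fixed group $\Gamma$ [12]. A finite quotient easily gives a code. The difficulty is to recover a finite quotient from a code that is only nearly optimal, with a tolerance that does not depend on the block length. This takes three steps.

1. A nearly optimal code gives matrices that satisfy the relations of a group of elementary matrices over $\mathbb F_p[\Gamma]$, up to errors of small rank. Minimizing a log-determinant functional makes these matrices nearly unitary (Lemma 2).
2. A greedy covering argument finds a nearly irreducible component on which the errors remain small (Lemma 3).
3. On this component, the nearly linear families of certain central observables fall into finitely many well-separated clusters. The group $\Gamma$ permutes the clusters exactly (Lemma 4).

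Several ideas are borrowed. Gap amplification by lexicographic products is due to Blasiak, Kleinberg, and Lubetzky [13], and the encoding of equations is von Staudt's (see [14]). The angle estimates come from [15], [16], and their use through sums of squares from [17]. Lemma 2 follows the harmonic map method of [18], with the divergence of [19] in place of squared distance. Lemma 3 is a matrix counterpart of Kun's expander decomposition [20]. Lemma 4 combines the cluster argument of Kun and Thom [21] with linearity testing [22].

Together, Lemmas 3 and 4 give a statement of the same kind as $\mathrm{MIP}^*=\mathrm{RE}$ [23] and its recent version for linear systems [24]. We use neither theorem, and we claim no priority for the consequences of these lemmas in group theory or operator algebras.

Section II states the main result, and Section III gives applications. Section IV proves a gap theorem for matrix equations, from which Section V derives the main result. Section VI concludes. The three main lemmas are proved in the Appendices.

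## II. Main Result

### A. Linear Index Codes and Lexicographic Products

We say that $j$ *interferes with* $i$ if $j\notin A_i\cup\{i\}$.

**Definition 1.** A $(t,r)$ linear index code over a field $\mathbb F$ consists of matrices $U_i\in\mathbb F^{r\times t}$ and $D_i\in\mathbb F^{t\times r}$, $i\in[n]$, such that
$$D_iU_i=I,\qquad D_iU_j=0\quad\text{whenever $j$ interferes with $i$}.$$
The *linear broadcast rate* $\beta_{\mathbb F}(G)$ is the infimum of $r/t$ over all such codes.

The server sends $\sum_jU_jx_j$. Receiver $i$ applies $D_i$ and subtracts the contribution of its side information.

The lexicographic product $G_0\circ G_1$ has vertex set $V(G_0)\times V(G_1)$. In it, $(j,l)$ interferes with $(i,k)$ iff either $j$ interferes with $i$, or $j=i$ and $l$ interferes with $k$. The following is the linear version of the product formula in [2].

**Lemma 1.** *Over every field, $\beta_{\mathbb F}(G_0\circ G_1)=\beta_{\mathbb F}(G_0)\beta_{\mathbb F}(G_1)$.*

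*Proof.* The tensor product of codes for the factors is a code for the product.

Conversely, consider a $(t,r)$ code for the product. Let $Y_i$ be the span of the columns of all $U_{(i,k)}$, and let $Y_i'$ be the sum of $Y_j$ over those $j$ that interfere with $i$. Every $D_{(i,k)}$ vanishes on $Y_i'$. Hence $Y_i/(Y_i\cap Y_i')$ carries a code for $G_1$ and has dimension at least $s=\lceil\beta_{\mathbb F}(G_1)t\rceil$. Choosing $s$ vectors of each $Y_i$ that are independent modulo $Y_i'$ gives an $(s,r)$ code for $G_0$. ∎

### B. Main Result

We use the following theorem of Slobodskoi [12] (see also [25, Sec. 2]). *There is a finitely presented group $\Gamma$ such that the set*
$$\mathcal W=\{\text{words } w:\ w\text{ has nontrivial image in some finite quotient of }\Gamma\}$$
*is undecidable.* We fix such a group, with a finite generating set $\Sigma$ closed under inverses. The set $\mathcal W$ is recursively enumerable, by a search over finite quotients.

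**Theorem 1.** *There is an algorithm that maps each word $w$ to a directed side information graph $G_w$ and a rational number $\gamma_w>0$ such that, over every field $\mathbb F$ of characteristic zero,*
$$\beta_{\mathbb F}(G_w)=3\quad\text{if }w\in\mathcal W,\qquad\qquad \beta_{\mathbb F}(G_w)\ge3+\gamma_w\quad\text{if }w\notin\mathcal W.$$

**Corollary 1.** *Let $\mathbb F$ have characteristic zero, and let $\rho(n)=n^{o(1)}$ be computable. No algorithm outputs, for every $n$ and every $n$-message problem $G$, a rational number between $\beta_{\mathbb F}(G)$ and $\rho(n)\beta_{\mathbb F}(G)$.*

*Proof.* Let $G_w$ have $n$ vertices, and search for $k$ with $\rho(n^k)<(1+\gamma_w/3)^k$. By Lemma 1, the rate of the $k$th lexicographic power $G_w^k$ is $3^k$ or at least $(3+\gamma_w)^k$. The output on $G_w^k$ would therefore decide whether $w\in\mathcal W$. ∎

**Remark 1.** The algorithm in Theorem 1 contains finitely many constants and group relations that depend only on $\Gamma$. Some of them are shown to exist by compactness. They do not depend on $w$, so this does not affect computability.

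## III. Applications

In this section $\mathbb F$ has characteristic zero and $K\ge1$ is an arbitrary constant.

### A. Block Length

For every computable function $t(n)$, there is an $n$-message problem, for some $n$, on which every linear code of block length at most $t(n)$ has $r/t>K\beta_{\mathbb F}(G)$.

To see this, note that the best ratio over $\mathbb C$ at these block lengths is computable, because solvability of polynomial equations over $\mathbb C$ is decidable. Also, a code over $\mathbb F$ gives a code over $\mathbb C$, since the field generated by its entries embeds in $\mathbb C$. If the claim failed, the computed ratio for $G_w^k$ would be at most $K3^k$ for $w\in\mathcal W$ and at least $(3+\gamma_w)^k$ otherwise. This would decide $\mathcal W$.

### B. Converse Bounds

Suppose that an algorithm lists valid lower bounds on linear broadcast rates. It may, for example, list all bounds that follow from a recursively enumerable family of rank inequalities, with any number of auxiliary subspaces. Then there is a problem $G$ for which every listed bound is at most $\beta_{\mathbb F}(G)/K$.

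Otherwise, $w\notin\mathcal W$ would hold iff the list contains a bound larger than $3^k$ for some $G_w^k$. Both $\mathcal W$ and its complement would then be recursively enumerable.

### C. Nonlinear Analog Codes

Suppose that messages lie in $\mathbb R^t$, the transmission lies in $\mathbb R^r$, and the encoder and decoders are arbitrary differentiable maps with exact recovery. Differentiating the decoding identities at a point gives a $(t,r)$ linear code. Hence the optimal rate of this nonlinear model is $\beta_{\mathbb R}(G)$, and Corollary 1 applies to it.

## IV. A Gap Theorem for Matrix Equations

A *system* is a finite list of equations $a=bc+d$, in which each symbol is an unknown square matrix or one of the constants $0$ and $1$. An equation between $N\times N$ matrices *holds up to rank $\epsilon N$* if the difference of its sides has rank at most $\epsilon N$.

**Theorem 2.** *There is an algorithm that maps each word $w$ to a system and a rational number $\epsilon_w>0$ with the following properties.*

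*(a) If $w\in\mathcal W$, the system has a solution in rational $N\times N$ matrices for some $N\ge1$.*

*(b) If $w\notin\mathcal W$, then for no $N\ge1$ do complex $N\times N$ matrices satisfy all its equations up to rank $\epsilon_wN$.*

### A. The Group

Let $p>10^6$ be a prime that is large enough for Lemma 5 in Appendix A. Henceforth $C$ denotes a positive constant that depends only on $\Gamma$ and $p$ and may change from line to line.

Let $R=\mathbb F_p[\Gamma]$, and let $L\subseteq R$ be the linear span of $\Sigma\cup\{1\}$. Write $e_{ij}(r)=I+rE_{ij}\in GL_{11}(R)$ for the elementary matrices. For distinct $i,j,k$,
$$[e_{ij}(r),e_{jk}(r')]=e_{ik}(rr').\tag{1}$$
Each index has a level and a color in $\mathbb Z/3$:

| index | 1, 2, 3, 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|
| level | 1 | 1 | 1 | 1 | 2 | 2 | 2 | 3 |
| color | 0 | 0 | 1 | 2 | 0 | 1 | 2 | 0 |

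A pair $e=(i,j)$ is an *arc* if $\operatorname{level}(i)\le\operatorname{level}(j)$ and $\operatorname{color}(j)=\operatorname{color}(i)+1$. For each arc, let $X_e$ be the finite group $e_{ij}(L)$. Put
$$S=\bigcup_eX_e,\qquad\Lambda=\langle S\rangle.$$
A *relation* is a word in $S^{\pm1}$ that is trivial in $\Lambda$. We need the following subgroups and elements.

*1) Finite subgroups.* Let $K_c$ be generated by the $X_{(i,j)}$ with $\operatorname{color}(i)=c$. It is an elementary abelian $p$-group. The group $F_c=\langle K_c,K_{c+1}\rangle$ is block unitriangular with three blocks. It is therefore finite and nilpotent of class at most two. Any two of the groups $X_e$ lie in a common $F_c$.

*2) A normal subgroup.* For $Y\subseteq[4]$ or $Y=[7]$, let $\Lambda[Y]$ be generated by the $X_{(i,j)}$ with $j\notin Y$. Then
$$\Lambda[Y]=\langle e_{ij}(r):r\in R,\ i\ne j,\ \operatorname{level}(i)\le\operatorname{level}(j),\ j\notin Y\rangle.\tag{2}$$
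Indeed, by (1), the arcs of each triangle $\{5,6,7\}$ or $\{8,9,10\}$ generate all elementary matrices on that triangle. Every other index of at most its level has an arc into it, and every other index of at least its level has an arc from it. Applying (1) through the triangles disjoint from $Y$ gives (2).

It follows from (2) that $H=\Lambda[[7]]$ is normal in $\Lambda$.

*3) Subgroups indexed by subspaces.* Let $V=\mathbb F_p^4$. For a subspace $Z\le V$, let $\Lambda_Z$ be generated by $\Lambda[[4]]$ and the elements $\prod_{j\le4}e_{5j}(\varphi_jr)$ with $\varphi\in Z^\perp$ and $r\in R$.

For the coordinate subspace on $Y$, this group is $\Lambda[Y]$. For $\gamma\in SL_4(\mathbb F_p)\le\Lambda$, we have $\gamma\Lambda_Z\gamma^{-1}=\Lambda_{\gamma Z}$. The groups $\Lambda_Z$ decrease as $Z$ grows, they all contain $H$, and $\Lambda_{\{0\}}=\Lambda$.

*4) Central elements of $H$.* For $a\in V$ and $r\in R$, put
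$$z(a,r)=\prod_{i\le4}e_{i,11}(a_ir).$$
This element lies in $H$, commutes with $\Lambda_{\langle a\rangle}$, and is additive in each argument. A word for it in the generators of $H$ can be computed by (1).

*5) Diagonal elements.* For $g\in\Gamma$, put
$$d(g)=\operatorname{diag}(g,g,g,g,g^{-4},1,\ldots,1).$$
By Whitehead's lemma, $\operatorname{diag}(g,g^{-1})$ and $\operatorname{diag}([g,g'],1)$ are products of elementary matrices. Hence $d(g)\in\Lambda$. Moreover,
$$d(g)d(g')d(gg')^{-1}\in\Lambda_V,\tag{3}$$
because the only nontrivial entry of this diagonal matrix is the fifth, and it lies in $[\Gamma,\Gamma]$. The element $d(g)$ normalizes every $\Lambda_Z$, and $d(g)z(a,r)d(g)^{-1}=z(a,gr)$.

### B. Three Lemmas

We write $\|x\|$ for the Frobenius norm. For an $N\times N$ matrix, let $\|x\|_2=\|x\|/\sqrt N$ and $\tau(x)=\operatorname{tr}(x)/N$. Projections are orthogonal.

A *tuple* is a family $u=(u_s)_{s\in S}$ of unitary matrices, and $h(u)$ is the value of a word $h$ on it. The tuple *satisfies* a set of relations *within* $\eta$ if $\|h(u)-I\|_2\le\eta$ for every $h$ in the set. For a set $J$ of arcs, define
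$$\mathcal E_J(x)=\sum_{e\in J}\frac1{2|X_e|}\sum_{s\in X_e}\|u_sx-xu_s\|^2 .$$
We omit $J$ when it contains all arcs. The tuple is *$\eta$-irreducible* if $\mathcal E(q)\ge10^{-4}\operatorname{tr}q$ for every projection $q$ with $\eta\le\tau(q)\le1/2$.

When a word is evaluated on matrices that are not assumed unitary, $s^{-1}$ is read as $s^{p-1}$.

**Lemma 2.** *There is a finite set $\mathcal R_0$ of relations with the following property. Suppose that complex $N\times N$ matrices $(a_s)_{s\in S}$ satisfy $\mathcal R_0$ up to rank $\epsilon N$, where $0<\epsilon<1$. Then, after a simultaneous conjugation of the $a_s$, there is a tuple $u$ with $u_s^p=I$ such that each $a_s-u_s$ is the sum of a matrix of operator norm at most $C\epsilon^{1/6}$ and a matrix of rank at most $C\epsilon^{1/6}N$.*

**Lemma 3.** *There are a finite set $\mathcal R_1$ of relations and an integer $C_1\ge1$ with the following property. Let $0<\eta\le1/2$, let a tuple $u$ on $\mathbb C^N$ satisfy $\mathcal R_1$ within $\eta^{C_1}$, and let $B\succeq0$. Then there are $m\ge1$, an isometry $\iota:\mathbb C^m\to\mathbb C^N$, and an $\eta$-irreducible tuple $v$ on $\mathbb C^m$ such that*
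$$\|u_s\iota-\iota v_s\|\le\eta\sqrt m\quad(s\in S),\qquad\tau(\iota^*B\iota)\le15\,\tau(B).$$

**Lemma 4.** *From $w$ one can compute a word $y_w$ representing $z((1,0,0,0),w-1)$, a finite set $\mathcal R_w$ of relations, and a rational number $\eta_w>0$ with the following property. If $w\notin\mathcal W$, then every $\eta_w$-irreducible tuple $v$ that satisfies $\mathcal R_w$ within $\eta_w$ has*
$$\|y_w(v)-I\|_2\le\frac1{10p}.$$

These lemmas are proved in Appendices B, C, and D.

### C. Proof of Theorem 2

Let $\mathcal R=\mathcal R_0\cup\mathcal R_1\cup\mathcal R_w$ and $\pi=\frac1p\sum_{k=0}^{p-1}y_w^k$. The unknowns are $a_s$ for $s\in S$, and $b_i,c_i$ for $i\in[p]$. The equations are
$$h(a)=I\quad(h\in\mathcal R),\qquad b_ic_j=\delta_{ij}\,p\,\pi(a)\quad(i,j\in[p]).\tag{4}$$
Introducing unknowns for partial sums and products turns (4) into a system, and multiplies rank errors by at most a computable factor. It therefore suffices to consider (4).

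Suppose that $w$ survives in a finite quotient $\bar\Gamma$. Then $y_w$ has order $p$ in the image of $\Lambda$ in the finite group $GL_{11}(\mathbb F_p[\bar\Gamma])$. Let $a$ be the regular representation of that image. The matrix $\pi(a)$ is a rational idempotent of rank $N/p$. Splitting $\mathbb Q^N$ into $p$ summands of this dimension gives the matrices $b_i,c_i$. This proves (a).

Now let $w\notin\mathcal W$, and suppose that (4) holds up to rank $\epsilon N$. Below, $o(1)$ denotes a quantity bounded by $C_w\epsilon^{1/C}$, where $C_w$ is computable from $w$ and does not depend on $N$.

The block matrix $(b_ic_j)$ has rank at most $N$, so $\operatorname{rank}\pi(a)\le(1/p+o(1))N$. Let $u$ be given by Lemma 2. For each word $h$ that occurs in (4), the difference $h(a)-h(u)$ is the sum of a matrix of operator norm $o(1)$ and a matrix of rank $o(1)N$. Since $h(u)$ and $\pi(u)$ are contractions, their singular values give
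$$\sum_{h\in\mathcal R}\|h(u)-I\|_2^2\le\epsilon',\qquad\|\pi(u)\|_2^2\le\frac1p+o(1),$$
for some positive $\epsilon'=o(1)$.

Apply Lemma 3 with $\eta=(\epsilon')^{1/(2C_1)}$ and
$$B=p\,\pi(u)^*\pi(u)+\frac1{\epsilon'}\sum_{h\in\mathcal R}(h(u)-I)^*(h(u)-I).$$
For small $\epsilon$, we have $\tau(B)\le3$. A word $h$ of length $\ell$ satisfies $\|h(u)\iota-\iota h(v)\|\le\ell\eta\sqrt m$. Hence $v$ is $o(1)$-irreducible, satisfies $\mathcal R$ within $o(1)$, and has
$$\|\pi(v)\|_2\le\sqrt{45/p}+o(1).$$
On the other hand, Lemma 4 gives $\|\pi(v)-I\|_2\le1/10$. These bounds are incompatible once $\epsilon$ is below a positive number computable from $w$. This proves (b). ∎

## V. Proof of Theorem 1

Take the system of Theorem 2. For every symbol $a$, including $0$ and $1$, add the equations $a=1\cdot a+0$ and $a=a\cdot1+0$.

The graph $G_w$ has three *basis vertices* $1,2,3$, which interfere with one another. Every other vertex carries a row or column *pattern* of length three. One entry of a pattern, its *pivot*, is $\pm1$. Each other entry is zero or free. Certain row and column vertices are declared *orthogonal*.

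* For each symbol $a$, there are rows $\mathsf X_a=(-1,0,x_a)$ and $\mathsf Y_a=(0,-1,y_a)$, and a column $\mathsf M_a=(1,m_a,0)^T$. The named entries are free, except that $y_0=0$.
* There is a row $(-1,*,0)$ orthogonal to $\mathsf M_1$, and a column $(1,0,*)^T$ orthogonal to $\mathsf X_1$.
* For each equation $a=bc+d$, there are three vertices. The column $\mathsf P=(*,*,1)^T$ is orthogonal to $\mathsf X_c$ and $\mathsf Y_a$. The column $\mathsf P'=(0,*,1)^T$ is orthogonal to $\mathsf Y_d$. The row $(*,-1,*)$ is orthogonal to $\mathsf M_b$, $\mathsf P$, and $\mathsf P'$.

Suppose that the free entries are filled with square matrices so that every declared product is zero. The second item says that $m_1$ and $x_1$ are invertible. In the third item, the vertices must be $(x_c,y_a,1)^T$, $(0,y_d,1)^T$, and $(m_b,-1,y_d)$. The remaining condition is
$$y_a=m_bx_c+y_d.\tag{5}$$

The other interference relations of $G_w$ are as follows. Here $k$ denotes a basis vertex.

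* A column vertex interferes with $k$ if its $k$th entry is zero, and $k$ interferes with it unless $k$ is its pivot position.
* The vertex $k$ interferes with a row vertex whose $k$th entry is zero, and a row vertex interferes with $k$ unless $k$ is its pivot position.
* A column vertex interferes with every row vertex declared orthogonal to it.

All remaining pairs are side information.

### A. Proof of Achievability

Let $w\in\mathcal W$, and take a rational solution of size $t$. Set $x_a=y_a=m_a=a$, and fill the other free entries as described above. The two stars in the second item are set to $I$.

We construct a $(t,3t)$ code. For a basis vertex, $U_k$ and $D_k$ are the $k$th block inclusion and projection. For a column vertex $v$, let $U_v$ be its filled pattern, and let $D_v$ be the signed block projection at its pivot. For a row vertex $v$, let $D_v$ be its filled pattern, and let $U_v$ be the signed block inclusion at its pivot.

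All conditions of Definition 1 hold, so $\beta_{\mathbb F}(G_w)\le3$. The basis vertices force $r\ge3t$ in every code, so equality holds.

### B. Proof of the Converse

Consider a $(t,r)$ code with $r\le(3+\gamma)t$. Its entries generate a field that embeds in $\mathbb C$, so we may assume that it is a complex code. We write $\approx$ for equality up to rank $O(\gamma t)$, with an absolute implied constant.

The matrix $\sum_{k=1}^3U_kD_k$ is an idempotent of rank $3t$. Hence
$$D_uU_v\approx\sum_{k=1}^3(D_uU_k)(D_kU_v)\quad\text{for all vertices }u,v.\tag{6}$$
Assign the column $(D_kU_v)_k$ to each column vertex $v$, and the row $(D_uU_k)_k$ to each row vertex $u$. The prescribed zero entries vanish.

For $u=v$, only the pivot term survives in (6). The pivot entry therefore has corank $O(\gamma t)$. After a change of basis in each message space, every pivot entry is $\approx\pm I$, with the prescribed sign.

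By (6), all declared products are $\approx0$. Thus (5) holds with $\approx$, and $m_1$ and $x_1$ have corank $O(\gamma t)$. The added equations give
$$y_a\approx m_1x_a\approx m_ax_1.$$
Choose $m'$ with $m'm_1\approx I\approx m_1m'$, and put $\hat a=m_am'$. Then
$$y_a\approx\hat a\,m_1x_1,\qquad m_bx_c\approx\hat b\,m_1x_c\approx\hat b\hat c\,m_1x_1.$$
Cancelling $m_1x_1$ in (5) gives $\hat a\approx\hat b\hat c+\hat d$. Also $\hat0\approx0$ and $\hat1\approx I$.

The system is therefore satisfied up to rank $C\gamma t$. If $w\notin\mathcal W$, Theorem 2 excludes this for $\gamma=\gamma_w:=\epsilon_w/C$. This completes the proof of Theorem 1. ∎

## VI. Concluding Remarks

The lexicographic product reduces the capacity of a large problem to the capacities of small ones. The same identity turns a small uncertainty about the rate into a large one. For linear codes in characteristic zero, this rules out any effective formula for the capacity, even one that is correct only up to a constant factor.

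Two questions remain open.

* Is the broadcast rate over finite alphabets, linear or nonlinear, computable? The essential use of characteristic zero in our converse is Lemma 2, which relies on positive definite forms. We have no substitute for it over finite fields.
* Is there a constant $c>0$ such that no algorithm approximates $\beta_{\mathbb C}$ within $n^c$? In our reduction the exponent depends on $w$.

## Appendix A: Spectral Estimates

In a unitary representation, let $P_K$ be the projection onto the vectors fixed by a subgroup $K$. Write $P_e=P_{X_e}$. For a set $J$ of arcs, let $P_J$ be the projection for the group generated by the $X_e$, $e\in J$, and put
$$\Delta_J=\sum_{e\in J}\frac1{2|X_e|}\sum_{s\in X_e}(1-s)^*(1-s).$$
In $\mathbb C[\Lambda]$, this equals $\sum_{e\in J}(1-P_e)$. Let $\theta=p^{-1/2}$.

**Lemma 5.** *The following hold for all sufficiently large $p$.*

*(a) In every unitary representation of $F_c$, $\|P_{K_c}P_{K_{c+1}}-P_{F_c}\|_{\rm op}\le\theta$.*

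*(b) The element $\Delta_J^2-\frac12\Delta_J$ is a sum of Hermitian squares in $\mathbb C[\Lambda]$. Consequently, $\|x-P_Jx\|^2\le2\langle\Delta_Jx,x\rangle$ in every unitary representation of $\Lambda$.*

*(c) In every unitary representation of $\Lambda$, and for all $Z,Z'\le V$,*
$$\|P_{\Lambda_Z}P_{\Lambda_{Z'}}-P_{\Lambda_{Z\cap Z'}}\|_{\rm op}\le10^{-5}.$$

*Proof.* Let elementary abelian $p$-groups $X,Y$ generate a finite group of class at most two. In an irreducible representation, their commutators are scalars and form a bicharacter.

If the bicharacter is trivial, then $P_XP_Y=P_{\langle X,Y\rangle}$. Otherwise $P_{\langle X,Y\rangle}=0$, and $P_XyP_X=0$ for all $y$ outside a proper subgroup of $Y$. Thus $\|P_XP_YP_X\|_{\rm op}\le1/p$. This proves (a), and the same bound for any two groups $X_e,X_f$.

For $e\ne f$, the decomposition of two projections into blocks of size at most two now shows that $\Delta_{\{e,f\}}$ has no eigenvalue in $(0,1-\theta)$. Hence $\Delta_{\{e,f\}}^2-(1-\theta)\Delta_{\{e,f\}}$ is a Hermitian square in the algebra of a finite group. The sum over pairs in $J$ is
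$$\Delta_J^2-\bigl(1-(|J|-1)\theta\bigr)\Delta_J.$$
Since $|J|\le121$ and $\Delta_J$ is a sum of Hermitian squares, (b) follows.

Let $\Phi$ be a product of the projections $P_e$, $e\in J$, in which each occurs once or twice. Any two factors commute up to $2\theta$. Therefore $\|(1-P_e)\Phi\|_{\rm op}=O(\theta)$ for each $e\in J$, and (b) gives $\|\Phi-P_J\|_{\rm op}=O(\theta)$. It follows that $\|P_JP_{J'}-P_{J\cup J'}\|_{\rm op}=O(\theta)$, with an absolute constant. This proves (c) for coordinate subspaces. An element of $SL_4(\mathbb F_p)$ carries any pair of subspaces to such a pair. ∎

Given a tuple $u$, let each letter $s$ act on matrices by conjugation with $u_s$. Then $\Delta_J$ is a positive operator with $\langle\Delta_Jx,x\rangle=\mathcal E_J(x)$. The matrix $x_\lambda=e^{-\lambda\Delta_J}x$ is an average of unitary conjugates of $x$.

**Lemma 6.** *There is a finite set $\mathcal R_1$ of relations with the following property. Suppose that $u$ satisfies $\mathcal R_1$ within $\epsilon$. For each $J$ and $\lambda>0$, there is $B_\lambda\succeq0$ with $\tau(B_\lambda)\le C\lambda\epsilon^2$ such that, for all $0\preceq x\preceq I$,*
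$$\mathcal E_J(x_\lambda)\le e^{-\lambda}\mathcal E_J(x)+b,\qquad\|x-x_\lambda\|^2\le2\mathcal E_J(x)+2\lambda b,$$
*where $b=\|x\|\sqrt{\operatorname{tr}(xB_\lambda)}$.*

*Proof.* Lift the finitely many identities of Lemma 5(b) to the algebra of the free group on $S$. They hold up to a linear combination of differences $h-h'$ of words that are equal in $\Lambda$. Let $\mathcal R_1$ consist of the corresponding words $h'^{-1}h$, and put
$$B=\sum_{h\in\mathcal R_1}(h(u)-I)^*(h(u)-I).$$
For $h\in\mathcal R_1$, we have $\|h(u)xh(u)^*-x\|\le2\sqrt{\operatorname{tr}(xB)}$. Hence
$$\|\Delta_Jx\|^2\ge\tfrac12\mathcal E_J(x)-C\|x\|\sqrt{\operatorname{tr}(xB)}.$$
Applying this to $x_t$ gives
$$\frac d{dt}\mathcal E_J(x_t)=-2\|\Delta_Jx_t\|^2\le-\mathcal E_J(x_t)+C\|x\|\sqrt{\operatorname{tr}(x_tB)}.$$
Set $B_\lambda=C^2\int_0^\lambda e^{-t\Delta_J}B\,dt$. Integration and the Cauchy–Schwarz inequality yield $\mathcal E_J(x_t)\le e^{-t}\mathcal E_J(x)+b$ for $t\le\lambda$. Finally, by the spectral theorem,
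$$\|x-x_\lambda\|^2\le\|x\|^2-\|x_\lambda\|^2=2\int_0^\lambda\mathcal E_J(x_t)\,dt.\qquad∎$$

## Appendix B: Proof of Lemma 2

*An inequality for three forms.* For positive definite matrices $h_0,h_1,h_2$, define
$$M_{ij}=(h_i+h_j)^{-1}(h_j-h_i)=-M_{ji}.$$
This matrix is self-adjoint for both forms $h_i$ and $h_j$, and its spectrum lies in $(-1,1)$. For $\{i,j,k\}=\{0,1,2\}$, put $\sigma_i=\operatorname{tr}(M_{ij}M_{ik})$. Let $D=\sum_{i<j}\operatorname{tr}M_{ij}^2$. We claim that
$$\sigma_0+\sigma_1+\sigma_2\ge D/5.\tag{7}$$

All these traces are invariant under simultaneous congruence, so take $h_1=I$. Put
$$x=(I+h_0)^{-1},\quad y=(I+h_2)^{-1},\quad a=\frac{x+y}2,\quad b=\frac{x-y}2.$$
The harmonic mean of $x$ and $y$ is $k=a-ba^{-1}b$, and $2(h_0+h_2)^{-1}=(I-k)^{-1}-I$. Using $h_0x=I-x$ and $h_2y=I-y$, we obtain
$$\begin{aligned}\operatorname{tr}[M_{02}(x-y)]&=2\operatorname{tr}a-4\operatorname{tr}[(h_0+h_2)^{-1}(I-a)]\\&=2\operatorname{tr}[(I-k)^{-1}ba^{-1}b]\ \ge\ 2\operatorname{tr}b^2.\end{aligned}$$
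The inequality holds because $a$ and $I-k$ lie between $0$ and $I$.

Since $M_{01}-M_{21}=2(x-y)=4b$, this says that
$$\sigma_0+\sigma_2\ge\tfrac14\bigl(\operatorname{tr}M_{01}^2+\operatorname{tr}M_{12}^2-2\sigma_1\bigr).$$
Adding the three cyclic versions proves (7).

*Exact representations of the finite groups.* For each $c$, choose a word for every element of $F_c$, with the empty word for the identity. Let $\mathcal R_0$ contain the multiplication tables of these words, together with their identifications with the letters in $S\cap F_c$.

Let $\phi(g)$ be the value on $(a_s)$ of the word for $g\in F_c$. Here the tables are read in the form $\phi(g)\phi(g')=\phi(gg')$; including the relations $s^p$ in $\mathcal R_0$ ensures that they hold up to rank $C\epsilon N$. The subspace on which all these equations hold is invariant and has codimension at most $C\epsilon N$. Extend the resulting representation trivially on a complement. This gives a representation $\rho_c$ of $F_c$ on $\mathbb C^N$ with
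$$\operatorname{rank}(\rho_c(s)-a_s)\le C\epsilon N\qquad(s\in S\cap F_c).$$
In particular, $\rho_{c-1}$ and $\rho_c$ agree on $K_c$ up to rank $C\epsilon N$.

*Choice of inner products.* Let $h_c$ range over the $\rho_c$-invariant positive definite forms. With the metric $\operatorname{tr}(h_c^{-1}\dot h_c)^2$, these triples form a complete Riemannian manifold. The function
$$\sum_{i<j}\bigl[2\log\det(h_i+h_j)-\log\det h_i-\log\det h_j\bigr]$$
is smooth and nonnegative. By Ekeland's variational principle, it has points of arbitrarily small gradient.

Fix $i$, work in an orthonormal basis for $h_i$, and let $F_i$ act on matrices by conjugation through $\rho_i$. The gradient with respect to $h_i$ is $-P_{F_i}(M_{ij}+M_{ik})$. We choose the triple so that its squared norm is at most $\epsilon N$ for each $i$.

Let $K$ be the one of $K_0,K_1,K_2$ that generates part of both $F_i$ and $F_j$. The form $h_j$ is invariant under $\rho_i(K)$ up to rank $C\epsilon N$. Rank perturbations are preserved under inversion, so $M_{ij}$ commutes with $\rho_i(K)$ up to rank $C\epsilon N$. Since $M_{ij}$ is a contraction, $\|M_{ij}-P_KM_{ij}\|^2\le C\epsilon N$.

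Lemma 5(a) now gives
$$\sigma_i\le\langle P_{F_i}M_{ij},P_{F_i}M_{ik}\rangle+\theta\|M_{ij}\|\|M_{ik}\|+C\sqrt\epsilon N.$$
The first term is at most a quarter of the squared gradient. Summing over $i$ and comparing with (7), we get $D/5\le\theta D+C\sqrt\epsilon N$. Thus $D\le C\sqrt\epsilon N$.

Conjugate so that $h_0=I$. All but $C\epsilon^{1/6}N$ eigenvalues of $M_{0c}$ have modulus at most $\epsilon^{1/6}$. We may assume that $\epsilon$ is small. Then $h_c^{\pm1/2}-I$ is the sum of a matrix of operator norm at most $C\epsilon^{1/6}$ and a matrix of rank at most $C\epsilon^{1/6}N$.

For each $s\in S$, choose $c$ with $s\in F_c$ and set $u_s=h_c^{1/2}\rho_c(s)h_c^{-1/2}$. This tuple has the required properties. ∎

## Appendix C: Proof of Lemma 3

For $x\succeq0$, let $x^{>s}$ be the spectral projection of $x$ on $(s,\infty)$. We use the standard rounding estimates (cf. [26])
$$\int_a^\infty\mathcal E(x^{>s})\,ds\le C\sqrt{\operatorname{tr}(x^{>a})\,\mathcal E(x)}\qquad(a\ge0),\tag{8}$$
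$$\|x^{>s}-q\|\le3\|x-q\|\qquad(q\text{ a projection},\ 1/3\le s\le2/3).\tag{9}$$
To verify them, let $x,x'$ have eigenvalues $\mu_i,\mu_j'$ and orthonormal eigenvectors $\psi_i,\psi_j'$. Then
$$\|f(x)-f(x')\|^2=\sum_{i,j}|\langle\psi_i,\psi_j'\rangle|^2(f(\mu_i)-f(\mu_j'))^2.$$
Taking $x'=q$ gives (9). Taking $x'$ to be a conjugate of $x$ by a member of the tuple, integrating over the threshold, and applying Cauchy–Schwarz gives (8).

Also, for an isometry $\iota$, the unitary polar factors $v_s$ of $\iota^*u_s\iota$ satisfy
$$\|u_s\iota-\iota v_s\|^2=2\operatorname{tr}(I-|\iota^*u_s\iota|)\le C\,\mathcal E(\iota\iota^*).\tag{10}$$

*Greedy covering.* Let $\sigma=\eta^2/C'$, where $C'$ is a sufficiently large constant. Call a nonzero projection $f$ *tight* if $\mathcal E(f)\le\sigma^2\operatorname{tr}f$.

Set $W_0=I$. As long as $\tau(W_{i-1})\ge1/8$, choose a tight projection $f_i$ **of least rank** subject to
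$$\operatorname{tr}(f_iW_{i-1})\ge\tfrac18\operatorname{tr}f_i,\tag{11}$$
and put $W_i=(I+f_1+\cdots+f_i)^{-1}$. A choice exists because the identity is eligible.

Step $i$ increases $\log\det W_i^{-1}$ by at least $\operatorname{tr}f_i/16$. Hence the total rank $M=\sum_i\operatorname{tr}f_i$ satisfies $M/16\le N\log(1+M/N)$. It follows that $M\le100N$, so the procedure stops.

Put $y_i=W_{i-1}-W_i\succeq0$. Then $\sum_iy_i\preceq I$ and $\operatorname{rank}y_i\le\operatorname{rank}f_i$. Moreover,
$$\sum_i\operatorname{tr}(y_iW_{i-1})\ge\frac12\sum_i\bigl(\operatorname{tr}W_{i-1}^2-\operatorname{tr}W_i^2\bigr)\ge\frac7{16}N.\tag{12}$$

*The increments are nearly invariant.* We claim that
$$\sum_i\mathcal E(y_i)\le C\sigma^2N.\tag{13}$$
Write $f_i=\iota_i\iota_i^*$ with isometries $\iota_i$, and let $Y=(\iota_1,\iota_2,\ldots)$. Take the QR factorization
$$A=\begin{pmatrix}I_M\\Y\end{pmatrix}=QT.$$
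Since $A^*A\succeq I$, we have $\|T^{-1}\|_{\rm op}\le1$. The projection onto the first $i$ block columns of $A$ has lower right corner $I-W_i$. Therefore $y_i$ is the lower right corner of $Q_iQ_i^*$, where $Q_i$ is the $i$th block column of $Q$.

Fix $s\in S$, and repeat this construction with $u_sf_iu_s^*$ in place of $f_i$. By (10), the isometries can be chosen so that the resulting matrix $A'=Q'T'$ satisfies $\|A-A'\|^2\le C\sigma^2N$. Now
$$Q'^*Q=T'T^{-1}+Q'^*(A-A')T^{-1}.$$
The first term is upper triangular. Hence the strictly lower block triangular part of $Q'^*Q$ has norm at most $\|A-A'\|$. By symmetry, so does the strictly upper part. The same bound holds for
$$(I-Q'Q'^*)Q=(I-Q'Q'^*)(A-A')T^{-1}.$$
Consequently,
$$\sum_i\|y_i-u_sy_iu_s^*\|^2\le2\Bigl(M-\sum_i\|Q_i'^*Q_i\|^2\Bigr)\le6\|A-A'\|^2,$$
which proves (13).

*Selection of the component.* Take $B_\lambda$ from Lemma 6, with $J$ the set of all arcs and $\lambda$ a sufficiently large constant multiple of $\log(1/\eta)$.

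We have $y_i=\int_0^1y_i^{>s}\,ds$. By (8) and (13), $\sum_i\int_0^1\mathcal E(y_i^{>s})\,ds\le C\sigma N$. With this constant $C$, consider the following expression for $q=y_i^{>s}$:
$$\operatorname{tr}(qW_{i-1})-\frac14\operatorname{tr}q-\frac1{20}\left[\frac{\mathcal E(q)}{C\sigma}+\frac{\operatorname{tr}(qB)}{\tau(B)}+\frac{\operatorname{tr}(qB_\lambda)}{\tau(B_\lambda)}\right].$$
A term with zero denominator is omitted. By (12), its integral over $s$, summed over $i$, is at least $(\frac7{16}-\frac14-\frac3{20})N>0$.

Choose $i$ and $s$ for which it is positive, and let $m=\operatorname{tr}q$. Then
$$1\le m\le\operatorname{rank}f_i,\qquad\operatorname{tr}(qW_{i-1})\ge m/4,$$
and each of the three fractions is at most $15m$. Write $q=\iota\iota^*$, and define $v$ by (10). For large $C'$, both inequalities of the lemma hold.

*Irreducibility.* Suppose that $v$ is not $\eta$-irreducible. Then some projection $q'$ on $\mathbb C^m$ has trace $\alpha\in[\eta m,m/2]$ and energy less than $10^{-4}\alpha$ with respect to $v$.

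For large $C'$, both $\iota q'\iota^*$ and $q-\iota q'\iota^*$ have energy at most $2\cdot10^{-4}\alpha$ with respect to $u$. One of these two projections, call it $x$, satisfies
$$\operatorname{tr}(xW_{i-1})\ge\tfrac14\operatorname{tr}x,\qquad\alpha\le\operatorname{tr}x\le m-\alpha.$$
Since $x\preceq q$, we have $\operatorname{tr}(xB_\lambda)\le C\lambda\eta^{2C_1}m$. For large $C_1$, Lemma 6 therefore gives
$$\mathcal E(x_\lambda)\le\sigma^5\alpha,\qquad\|x-x_\lambda\|^2\le5\cdot10^{-4}\alpha.$$
Note that $\operatorname{tr}(x_\lambda^{>1/3})\le3\operatorname{tr}x$. By (8) and (9), some projection $f=x_\lambda^{>s}$ with $s\in[1/3,2/3]$ satisfies
$$\mathcal E(f)\le\tfrac12\sigma^2\operatorname{tr}x,\qquad|\operatorname{tr}f-\operatorname{tr}x|\le\|f-x\|^2\le\alpha/200.$$
Thus $f$ is tight and $\operatorname{rank}f<m\le\operatorname{rank}f_i$. Finally,
$$\operatorname{tr}(fW_{i-1})\ge\bigl(\tfrac12-200^{-1/2}\bigr)^2\operatorname{tr}x\ge\tfrac18\operatorname{tr}f.$$
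So $f$ satisfies (11), which contradicts the choice of $f_i$. ∎

## Appendix D: Proof of Lemma 4

### A. Linear Forms in an Ergodic Action

Let $\Lambda$ act ergodically, preserving the measure, on the random variables of a probability space. For a random linear functional $\xi:V\to\mathbb F_p$, define
$$\nu(\xi)=\max_{a\in V}\ \min_f\ \mathsf P\{\xi(a)\ne f\},$$
where $f$ ranges over the $\Lambda_{\langle a\rangle}$-invariant random variables with values in $\mathbb F_p$. Call $\xi$ *exact* if $\nu(\xi)=0$. We prove two statements.

* **Separation.** Two distinct exact forms differ with probability at least $1/2$.
* **Correction.** If $\nu(\xi)\le10^{-4}$, then $\xi$ differs from some exact form with probability at most $22\nu(\xi)$.

Put $\kappa=2\cdot10^{-5}$. In each use of Lemma 5(c) below, the random subspaces are in general position except with probability at most $2/p<10^{-5}$. The constant $\kappa$ accounts for both errors.

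For separation, let $\xi$ be the difference of the two forms, and let $\delta=\mathsf P\{\xi\ne0\}$. Apply Lemma 5(c) to the indicators of $\xi(a)\ne0$ and $\xi(b)\ne0$, and average over independent uniform $a,b$. By ergodicity,
$$(1-1/p)^2\delta\le\delta^2+\kappa\delta.$$
Hence $\delta=0$ or $\delta\ge1/2$.

For correction, let $\nu=\nu(\xi)$, and choose minimizers $f_a$. The event $f_b+f_c\ne f_{b+c}$ is $\Lambda_{\langle b,c\rangle}$-invariant and has probability at most $3\nu$. Let $\varrho$ be the fraction of pairs $(b,c)$ for which it occurs. Two planes in general position in $V$ intersect trivially, so Lemma 5(c) gives
$$\mathsf E\varrho^2\le9\nu^2+3\kappa\nu,\qquad\mathsf P\{\varrho\ge1/10\}\le900\nu^2+300\kappa\nu.\tag{14}$$

Consider an outcome with $\varrho<1/10$. For every $a$, two independent choices of $c$ give the same value of $f_{a+c}-f_c$ with probability at least $1-2\varrho$. Some value $\xi'(a)$ therefore occurs for at least $4/5$ of all $c$. By the union bound applied to
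$$f_{a+b+c}-f_c=(f_{a+b+c}-f_{b+c})+(f_{b+c}-f_c),$$
the map $\xi'$ is linear. On the other outcomes, set $\xi'=0$.

Fix $a$, and let $\mathbf 1_j$, $j\in\mathbb F_p$, be the standard basis of $\mathbb R^p$. The random vector
$$Y_c=\mathbf 1_{f_{a+c}-f_c}-\mathbf 1_{f_a}$$
is $\Lambda_{\langle a,c\rangle}$-invariant and has squared $L^2$ norm at most $6\nu$. Apply Lemma 5(c) to the vectors $(1-P_{\Lambda_{\langle a\rangle}})Y_c$. It shows that the average of $\mathbf 1_{f_{a+c}-f_c}$ over $c$ is within $\sqrt{6\kappa\nu}$ in $L^2$ of a $\Lambda_{\langle a\rangle}$-invariant vector.

The largest coordinate of that vector is indexed by $\xi'(a)$ whenever $\varrho<1/10$ and the pointwise distance is less than $1/4$. By (14) and Markov's inequality,
$$\nu(\xi')\le900\nu^2+396\kappa\nu\le\nu/2.$$

If $\varrho<1/10$ and $\xi'(a)\ne\xi(a)$, then at least $4/5$ of the differences $f_{a+c}-f_c$ disagree with $\xi(a)$. This has probability at most $5\nu/2$. Taking $a$ in a basis of $V$ and using (14), we get $\mathsf P\{\xi'\ne\xi\}\le11\nu$. Iterating gives a sequence that converges in probability to an exact form, which proves the correction statement.

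### B. Operators Near an Exact Form

For each $a\in V$, the group $\Lambda_{\langle a\rangle}$ is conjugate to $\Lambda[\{1\}]$ or equal to $\Lambda$. Fix a finite set $S_a$ of words for the correspondingly conjugated generators. Let $J_H$ be the set of arcs that generate $H$, and put $\partial(x)=(\mathcal E_{J_H}(x)/N)^{1/2}$.

Given a tuple $u$, the *defect* of a family $T=(T_a)_{a\in V}$ of unitaries is the largest of the quantities
$$\|T_aT_b-T_{a+b}\|_2,\qquad\|T_ah(u)-h(u)T_a\|_2\quad(h\in S_a),$$
$$\sup_{0\preceq x\preceq I}\bigl(\|T_ax-xT_a\|_2-3\,\partial(x)\bigr).\tag{15}$$
The distance between two families is $\max_a\|T_a-T_a'\|_2$. These definitions involve only normalized norms, so they make sense in any von Neumann algebra $\mathcal M$ with a faithful normal tracial state.

Suppose that $u$ is an exact representation of $\Lambda$ in such an algebra, and that only scalars in $\mathcal M$ commute with it. Let $\mathcal A$ be the commutant of $H$ in $\mathcal M$, and let $\mathcal Z$ be the center of $\mathcal A$. Since $H$ is normal, $\Lambda$ acts on $\mathcal Z$ by conjugation. The algebra $\mathcal Z$ is commutative and this action is ergodic, so Part A applies.

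Identify each exact form $\xi$ with the family $T_a=\exp(2\pi\mathrm i\,\xi(a)/p)$ in $\mathcal Z$. Put $\delta=1/(100p)$. The following facts hold.

*(i) Distinct exact forms are at distance at least 1.* The average over $a$ of their squared distances is $2\mathsf P\{\xi\ne\xi'\}\ge1$.

*(ii) Conjugation by the elements $d(g)$ defines an action of $\Gamma$ on the exact forms.* Each $d(g)$ normalizes the groups $\Lambda_{\langle a\rangle}$. The group $\Lambda_V$ fixes every exact form, so (3) gives the composition law.

*(iii) Exact forms have defect zero.* Only (15) needs checking. Each $T_a$ commutes with $\mathcal A$. By Lemma 5(b), $x$ is within $\sqrt2\,\partial(x)$ of $\mathcal A$, and $2\sqrt2<3$.

*(iv) There is a rational $\nu_0\in(0,\delta)$, independent of $\mathcal M$ and $u$, such that every family of defect at most $\nu_0$ is within $\delta$ of an exact form.*

To prove (iv), let the defect be $\nu$. By Lemma 5(b), $T_a$ is within $C\nu$ of a contraction that commutes with $\Lambda_{\langle a\rangle}$, and hence lies in $\mathcal A$. By (15), this contraction commutes up to $C\nu$ with every unitary of $\mathcal A$. The element of least norm in the closed convex hull of its unitary conjugates lies in $\mathcal Z$, and it is within $C\nu$ of $T_a$.

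We have obtained bounded random variables, indexed by $a\in V$, that are unimodular and multiplicative up to $C\nu$ in $L^2$. Since $V$ is finite, rounding pointwise to the nearest character gives a random form $\xi$ whose distance from $T$ tends to zero with $\nu$. The quantity $\nu(\xi)$ also tends to zero, because each $T_a$ is close to a $\Lambda_{\langle a\rangle}$-invariant element. Both convergences are uniform in $\mathcal M$ and $u$. The correction statement now proves (iv).

### C. A Finite Action

Fix a word for $d(g)$ for each $g\in\Sigma$. For a matrix tuple $u$, let $gT$ be the conjugate of a family $T$ by the value of this word. Let $\mathcal G$ be the set of families of defect at most $\nu_0$.

We claim that there are a finite set $\mathcal R_2$ of relations and a rational $\eta_0>0$ such that the following hold whenever $u$ is $\eta_0$-irreducible and satisfies $\mathcal R_2$ within $\eta_0$.

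1. Two members of $\mathcal G$ at distance at most $1/2$ are at distance at most $3\delta$.
2. For $T\in\mathcal G$ and $g\in\Sigma$, some member of $\mathcal G$ is within $2\delta$ of $gT$.
3. Let $g_k\cdots g_1$ be a defining relator of $\Gamma$ or a word $gg^{-1}$. If $T^0,\ldots,T^k\in\mathcal G$ and each $T^j$ is within $2\delta$ of $g_jT^{j-1}$, then $T^k$ is within $1/2$ of $T^0$.

Suppose not, and enumerate all relations of $\Lambda$. For each $n$, there is a $(1/n)$-irreducible counterexample that satisfies the first $n$ relations within $1/n$. Take the tracial ultraproduct $\mathcal M$ of the matrix algebras. The tuples define an exact representation of $\Lambda$ in $\mathcal M$.

Its commutant in $\mathcal M$ consists of scalars. Otherwise the commutant would contain a projection of trace in $(0,1/2]$. Lifting it to matrix projections, and taking complements if necessary, would contradict irreducibility.

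The defect of a sequence of families converges along the ultrafilter to the defect of its image in $\mathcal M$. For (15), this holds because positive contractions in $\mathcal M$ are exactly the images of sequences of positive contractions. Unitaries also lift. Hence, by (iii) and (iv), every sequence from the sets $\mathcal G$ is within $\delta$ of an exact form, and every exact form is represented by such a sequence.

We now check the three properties along the ultrafilter.

* For property 1, the two nearby exact forms are at distance at most $1/2+2\delta$. They coincide by (i), so the limiting distance is at most $2\delta$.
* For property 2, apply $g$ to the exact form near $T$ and choose representatives.
* For property 3, (i) shows that the nearby exact forms satisfy $\xi^j=g_j\xi^{j-1}$. By (ii), $\xi^k=\xi^0$.

None of the properties can fail along the ultrafilter. This contradiction proves the claim.

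By property 1, being at distance at most $1/2$ is an equivalence relation on $\mathcal G$. **There are finitely many classes**, because the matrix unitary group is compact. Define $g[T]$ to be the class supplied by property 2. It is well defined, since any two choices are within $7\delta<1/2$. By property 3, this is an action of $\Gamma$ on a finite set.

### D. Following the Word

Let $w=g_\ell\cdots g_1$ and $w_k=g_k\cdots g_1$, with $w_0=1$. Compute words $h_{k,a}$ in the generators of $H$ that represent $z(a,w_k)$. For $a_0=(1,0,0,0)$, put $y_w=h_{\ell,a_0}h_{0,a_0}^{-1}$.

Let $\mathcal R_w$ consist of $\mathcal R_1$, $\mathcal R_2$, and the relations expressing
$$h_{k,a}h_{k,b}=h_{k,a+b},\qquad h_{k,a}h=hh_{k,a}\ \ (h\in S_a),\qquad d(g_k)h_{k-1,a}d(g_k)^{-1}=h_{k,a}.$$
All of these hold in $\Lambda$.

Suppose that $v$ is $\eta$-irreducible and satisfies $\mathcal R_w$ within $\eta$, where $\eta\le\min(\eta_0,\nu_0)$. Put $T^k_a=h_{k,a}(v)$. The first two parts of the defect of $T^k$ are at most $\eta$.

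To bound (15), let $\ell'$ be the largest length of the words $h_{k,a}$. Apply Lemma 6 with $J=J_H$ and $\lambda\ge1$. For $0\preceq x\preceq I$,
$$\begin{aligned}\|T^k_ax-xT^k_a\|_2&\le2\|x-x_\lambda\|_2+C\ell'\,\partial(x_\lambda)\\&\le2\sqrt2\,\partial(x)+C\lambda\sqrt\eta+C\ell'\sqrt{e^{-\lambda}+\lambda\eta}.\end{aligned}$$
Choose first $\lambda$ and then $\eta=\eta_w$, both computably from $\ell'$, so that the last two terms sum to at most $\nu_0$.

Then every $T^k$ belongs to $\mathcal G$, and $[T^k]=g_k[T^{k-1}]$. If $w\notin\mathcal W$, then $w$ acts trivially on every finite set, so $[T^\ell]=[T^0]$. By property 1,
$$\|y_w(v)-I\|_2=\|T^\ell_{a_0}-T^0_{a_0}\|_2\le3\delta<\frac1{10p}.\qquad∎$$
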